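# A Single Self-Join-Free Conjunctive Feature Always Has an Asymptotic Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference sorts first-order features by the cost of evaluating their generating functions. Some have closed forms, some are evaluated by sums of polynomial length, and for others, such as the triangle, no efficient exact method is known. We show that these distinctions disappear once an exponentially small relative error is allowed. Consider a Markov logic network with one self-join-free conjunctive feature of fixed weight, fixed priors on its predicates, and a common domain of size $n$. We give a closed form that equals its partition function up to a factor $1+O(2^{-cn})$, for some constant $c>0$. There is no restriction on arities, on the number of variables, or on cycles. For negative weights, outside one trivial case, the closed form is found by repeatedly intersecting the variable sets of the smallest atoms, and the distribution is exponentially close to that of a simple top-down process.

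## 1 Introduction

A Markov logic network (MLN) [1] describes a very large graphical model by a few weighted formulas. Lifted inference tries to compute its partition function from the formulas, without building the model. Jha, Gogate, Meliou and Suciu [2] cast this task as the evaluation of a generating function. They gave rewriting rules for features without self-joins, and singled out the best possible outcome: a *closed form*, whose cost is polylogarithmic in the domain size $n$.

Their rules give closed forms for few features. Already for $R(X)\wedge S(X,Y)\wedge T(Y)$ they give a sum of $n+1$ terms. Later work enlarged the polynomial-time class to two-variable logic [3], to its extension by counting quantifiers [4], and to the probabilities of $\gamma$-acyclic self-join-free queries [5]. None of these covers the triangle $R(X,Y)\wedge S(Y,Z)\wedge T(Z,X)$, which Beame et al. [5] report is widely believed to be hard.

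In this paper we ask which features have a closed form *up to a vanishing relative error*. For a single self-join-free conjunctive feature with fixed weight and a common domain size, the answer is all of them, and the error is exponentially small. Table 1 gives examples.

| Feature | Asymptotic closed form, $0\le\alpha<1$ |
|---|---|
| $R(X)\wedge S(X,Y)\wedge T(Y)$ | $2\cdot 2^{n^2+n}$ |
| $R(W,X)\wedge S(X,Y)\wedge T(Y,Z)$ | $2\cdot 2^{2n^2+n}$ |
| $R(X,Y)\wedge S(Y,Z)\wedge T(Z,X)$ | $3\cdot 2^{2n^2+n}$ |
| One ternary atom per face of a tetrahedron | $4\cdot 3^n\cdot 2^{3n^3+n^2}$ |
| One ternary atom per line of the Fano plane | $7\cdot 3^n\cdot 2^{6n^3}$ |

Table 1: Generating functions up to a factor $1+O(2^{-cn})$. The feature has weight $\log\alpha$.

Two lines of earlier work are closest to ours. The first studies MLNs on growing domains. Poole et al. [6] and Mittal et al. [7] found examples whose limiting marginals ignore the weight. Koponen [8] described the limits of quantifier-free MLNs over one unary predicate, and Tousinejad and Koponen [9] treated networks over one unary and one binary predicate.

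The second counts structures that avoid a pattern. Erdős, Kleitman and Rothschild [10] counted triangle-free graphs up to a factor $1+o(1)$. For an arbitrary $r$-uniform pattern, the regularity and container methods [11, 12, 13] express the count through an extremal number, up to a factor $2^{o(n^r)}$. That precision does not see the factor $4\cdot3^n\cdot2^{n^2}$ in the fourth row of the table. To our knowledge, ours is the first sharp asymptotic formula for all self-join-free patterns, even with a hard constraint.

The proof turns worlds into tilings of the box of groundings. It then turns those into tilings of smaller arity, and repeats. Each step contributes one factor of the closed form.

## 2 Preliminaries

As in [2], a *conjunctive feature* $f$ is a conjunction of atoms and negated atoms in which no predicate occurs twice. Let $V$ be its set of variables and $k=|V|$. All variables range over $[n]=\{1,\dots,n\}$. If $N$ is the number of true groundings of $f$ in a world, the *generating function* is
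$$F_f(\alpha)=\sum_{\text{worlds}}\alpha^{N}.$$
We take $0^0=1$, so $\alpha=0$ forbids every grounding.

We also allow *priors*: each tuple is present independently, with a probability in $(0,1)$ that depends on its predicate. In an MLN this amounts to adding one weighted single-atom feature per predicate. Write $P$ for the prior and
$$Z(\alpha)=\mathbb E_P[\alpha^N].$$
The MLN distribution is $\mu_\alpha=P\alpha^N/Z(\alpha)$. When all priors are $1/2$, the generating function is $Z(\alpha)$ times the number of worlds.

The feature, the priors and $\alpha$ are fixed, and constants may depend on them. We write $a\lesssim b$ if $a\le(1+O(2^{-cn}))b$ for some $c>0$, and $a\approx b$ if also $b\lesssim a$. An event is *overwhelming* if its probability is $\approx1$. Distances between distributions are in total variation. Entropy is denoted by $\mathrm{Ent}$ and relative entropy by $\mathrm{KL}$.

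We use McDiarmid's inequality [14]. If $g$ is a function of independent variables, and changing the $i$-th changes $g$ by at most $c_i$, then $\Pr(g\le\mathbb Eg-a)\le\exp(-2a^2/\sum_i c_i^2)$ for $a>0$.

## 3 Problem Statement

We say that $f$ has an **asymptotic closed form** at $\alpha$ if $Z(\alpha)\approx C_n$, where $C_n$ can be evaluated with $O(\log n)$ arithmetic operations.

For example, the generating function of $R(X)\wedge S(X,Y)\wedge T(Y)$ is given in [2] as
$$2^{n^2}\sum_{i=0}^n\binom ni\Big(1+\big(\tfrac{1+\alpha}2\big)^i\Big)^n .$$
For $\alpha<1$, the term $i=0$ of the sum is $2^n$, and the terms near $i=n/2$ contribute about $2^n$ more. This is the first row of Table 1. Our problem is to find such an expression for every feature, including those for which there is no sum to start from.

Disjunctive features need no separate treatment, since $Z_f(\alpha)=\alpha^{n^k}Z_{\neg f}(1/\alpha)$ for $\alpha>0$.

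## 4 Computing the Asymptotic Closed Form

### 4.1 Normal Form

We call $[n]^V$ the *box* and its elements *points*. A *$t$-site* of *type* $S$ is a pair $(S,x_S)$ with $S\subseteq V$, $|S|=t$ and $x_S\in[n]^S$. A point *lies on* this site if it extends $x_S$. Each point lies on at most $2^k$ sites.

Let $E$ be the family of variable sets of the atoms of $f$. For $e\in E$, let $T_e(x_e)$ be $1$ if all literals with variable set exactly $e$ are true under $x_e$, and $0$ otherwise. Since there are no self-joins, these bits are independent under $P$. Put $p_e=P(T_e(x_e)=1)$ and $q_e=1-p_e$. Then
$$N=\sum_{x\in[n]^V}\prod_{e\in E}T_e(x_e).$$
Given $T$, the world has the same conditional law under $\mu_\alpha$ as under $P$, so we work with $T$.

If $E=\{V\}$, then $Z(\alpha)=(q_V+p_V\alpha)^{n^k}$ exactly. Also $Z(1)=1$. Positive weights are easy too.

**Proposition 4.1** *Let $\alpha>1$. Put $\beta=q_V+p_V\alpha$ if $V\in E$, and $\beta=\alpha$ otherwise. Then $Z(\alpha)\approx\beta^{n^k}\prod_{e\in E\setminus\{V\}}p_e^{n^{|e|}}$.*

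*Proof.* Sum out $T_V$ if it is present. Each point at which the remaining bits are all $1$ then contributes a factor $\beta$. Setting all those bits to $1$ gives the lower bound. If $j$ of them are $0$, at least $jn/2^k$ points lose their factor. Hence $Z\le\beta^{n^k}\prod_{e\ne V}(p_e+q_e\beta^{-n/2^k})^{n^{|e|}}$. ∎

From now on $0\le\alpha<1$ and $E\ne\{V\}$. Define
$$r=\min_{e\in E}|e|<k,\qquad E_r=\{e\in E:|e|=r\},\qquad q=\max_{e\in E_r}q_e,\qquad H_0=\{e\in E_r:q_e=q\}.$$
The members of $H_0$ are the ones that are cheapest to make false everywhere.

### 4.2 Operators

**Derived families.** Let $H$ be a family of at least two subsets of $V$, all of the same size. Let $t$ be the largest size of an intersection of two distinct members. Let $d\ge2$ be the largest number of members that contain a common $t$-set. The *derived family* $H'$ consists of the $t$-sets contained in $d$ members. If $t=0$, then $H'=\{\emptyset\}$ and $d=|H|$.

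Starting from $H_0$, put $H_i=H_{i-1}'$ until a family $H_\ell$ with one member is reached. Write $r_i,d_i$ for the values of $t,d$ at step $i$, so that $r=r_0>r_1>\dots>r_\ell$. Define
$$G(n)=\prod_{i=1}^{\ell}d_i^{\,n^{r_i}}.\tag{1}$$

**Signed tilings.** Let $H$ be a family of $r$-sets. A *signed tiling by $H$* is a family of integer functions $\tau_e(x_e)\le1$, for $e\in H$, such that
$$\sum_{e\in H}\tau_e(x_e)=1\quad\text{at every point }x .$$
All its entries are then at least $2-|H|$. It is a *tiling* if no entry is negative, in which case each point lies on exactly one site with entry $1$.

Let $\mathrm{neg}(\tau)$ be the number of negative entries. Averaging over $x$ shows that the entries sum to $n^r$, so
$$n^r+\mathrm{neg}(\tau)\ \le\ \#\{\tau=1\}\ \le\ n^r+2^k\,\mathrm{neg}(\tau).\tag{2}$$
For $0<\kappa<1$, let $W_\kappa(H)=\sum_\tau\kappa^{\mathrm{neg}(\tau)}$, summed over signed tilings. If $|H|=1$, then $W_\kappa(H)=1$.

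**Sparse sets.** Fix $t\ge1$. A *line* consists of the $n$ $t$-sites of one type that have given values in $t-1$ coordinates. A set of $t$-sites is *$\delta$-sparse* if it has at most $\delta n$ sites in each line. A set of points is *$\delta$-sparse* if its density is at most $\delta$ whenever $t-1$ coordinates are fixed, and hence also when fewer are fixed.

Any $t$-set other than $S$ has a variable outside $S$. This gives the following fact.

> (∗) If $D$ is a $\delta$-sparse set of $t$-sites and $y$ is any $t$-site, at most a fraction $2^k\delta$ of the points on $y$ lie on a site of $D\setminus\{y\}$.

**Differences.** For a function $R$ on the box and points $x,z$, put
$$\Delta_SR(x;z)=\sum_{I\subseteq S}(-1)^{|S\setminus I|}R(x_I,z_{V\setminus I}).$$
Möbius inversion gives $R(x)=\sum_{S\subseteq V}\Delta_SR(x;z)$. If $R$ ignores some variable of $S$, then $\Delta_SR=0$.

### 4.3 Four Lemmas

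Both of our rules are proved with the same four lemmas. Throughout, $t\ge1$. An *array* assigns values from a fixed finite set to sites. A law or event is *symmetric* if it is invariant under permuting the domain of each variable separately.

The first lemma is the familiar principle that conditioning removes correlations [15, 16], in a form suited to symmetric arrays. Let $\mathcal F_m$ consist of the entries at sites that have arity less than $t$ or have some coordinate at most $m$.

**Lemma 4.2 (Pinning)** *Let $\sigma$ be a random array on the sites of arity at most $t$, with a symmetric law. Fix $L$. There is $m=O(\sqrt n)$ such that, given $\mathcal F_m$, the law of the entries at the $t$-sites of $Q=\{m+1,\dots,m+L\}^V$ has expected distance $o(1)$ from the product of its marginals.*

*Proof.* Let $h_S(m)=\mathrm{Ent}(\sigma_y\mid\mathcal F_m)$, where $y$ is any $t$-site of type $S$ with all coordinates above $m$. These functions are bounded and nonincreasing. So for some $m\in\{0,L,\dots,\lfloor\sqrt n\rfloor L\}$ we have $h_S(m)-h_S(m+L)=O(n^{-1/2})$ for all $S$.

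Let $y$ be a $t$-site of $Q$, of type $S$. For each $v\in S$, swap the value of $y$ at $v$ with the value $n$ in the domain of $v$. This preserves $\mathcal F_m$. Every other $t$-site of $Q$ has a coordinate that is not moved, so its image is in $\mathcal F_{m+L}$. Hence the entropy of $\sigma_y$, given $\mathcal F_m$ and all other entries of $Q$, is at least $h_S(m+L)$.

By the chain rule, the expected relative entropy of the conditional law from the product of its marginals is $O(n^{-1/2})$. Pinsker's inequality finishes the proof. ∎

A *local model* is a law $\mu$ on arrays proportional to $\prod_x w_n(\text{entries at the sites of }x)$, for some $w_n\ge0$. Weights on single sites that depend only on type and value can be absorbed into $w_n$.

A *statistic* is a function $\Phi(x)$ of the array and a point, obtained as follows. Take a fixed function of the entries whose coordinates are drawn from $x,z^1,\dots,z^s$, with $s$ fixed, and average it over the points $z^1,\dots,z^s$. Sums and products of statistics are statistics. Let $\bar\Phi$ be the average of $\Phi$ over the box.

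Suppose that for each $L$ some laws of arrays on $[L]^V$ have been designated *planted*. We call $\mu$ *$t$-rigid* if the following holds along every sequence of values of $n$. Whenever $\mu$ is conditioned on symmetric events of probability $\exp(-o(n^t))$, the law on each fixed sub-box $[L]^V$ is within $o(1)$ of a mixture of planted laws.

The second lemma upgrades this average statement to a uniform one. It is a chessboard estimate in the sense of [17].

**Lemma 4.3 (Chessboard)** *Let $\mu$ be a $t$-rigid local model. Let $\Phi\ge0$ be a statistic such that $\mathbb E\bar\Phi\to0$ as $L\to\infty$, uniformly over planted laws. For all $\delta,\theta>0$, it is overwhelming that $\{x:\Phi(x)\ge\theta\}$ is $\delta$-sparse.*

*Proof.* First, for each $\eta>0$ there is $c>0$ such that, for large $n$,
$$\mu(\bar\Phi\ge\eta)\le\exp(-cn^t).\tag{3}$$
Otherwise we may condition on this event along a subsequence and apply rigidity. Under a symmetric law, $\mathbb E\bar\Phi$ changes by only $O(1/L)$ when it is computed inside $[L]^V$, because the sampled coordinates are distinct with probability $1-O(1/L)$. Letting $n$ and then $L$ grow gives $\mathbb E\bar\Phi\to0$, a contradiction.

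Now put $\eta=\delta\theta$ and fix $I\subseteq V$ of size $t-1$. Let $\Phi_I(x_I)$ be the average of $\Phi$ over the points extending $x_I$. Let $M=\{1,\dots,\lceil\varepsilon n\rceil\}$. Define $\Phi'_I$ like $\Phi_I$, but with every averaged coordinate, including those of $z^1,\dots,z^s$, restricted to $[n]\setminus M$. For a small constant $\varepsilon$ we have $|\Phi'_I-\Phi_I|\le\eta/3$. Let $\mathcal D(x_I)$ be the event $\Phi'_I(x_I)\ge2\eta/3$.

For $v\in I$, call the entries with $v$-coordinate $a$ *slice $a$*. Given all entries outside the slices $a\in M$, those slices are independent and identically distributed. For $x_I\in M^I$, the event $\mathcal D(x_I)$ involves only one of them, namely slice $x_v$.

Take any intersection of such events with $x_v=1$, and suppose it has probability $p$. By Jensen's inequality, the intersection of its copies over all $x_v\in M$ has probability at least $p^{|M|}$. Applying this to each $v\in I$ in turn gives
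$$\mu(\mathcal D(1,\dots,1))^{n^{t-1}}\le\mu\Big(\bigcap_{x_I\in M^I}\mathcal D(x_I)\Big)\le\mu\big(\bar\Phi\ge\varepsilon^{t-1}\eta/3\big).$$
By (3) and symmetry, $\mu(\Phi_I(x_I)\ge\eta)\le\exp(-cn)$ for every $x_I$. A union bound over $I,x_I$ and Markov's inequality finish the proof. ∎

The third lemma repairs an identity that fails on a sparse set. It uses the plurality argument of self-correction [18]; see [19] for sums of functions on a box.

**Lemma 4.4 (Repair)** *Let $\mathcal S$ be a family of $t$-sets. Let $R$ be an integer function on the box that is a sum of functions of $x_S$, for $S\in\mathcal S$. Suppose its support is $\delta$-sparse, with $\delta<4^{-k}$. Then $R=\sum_{S\in\mathcal S}R_S(x_S)$, where each value of $R_S$ is a value of $R$, and the sites with $R_S\ne0$ form a $2\delta$-sparse set.*

*Proof.* Fix $x$ and choose $z$ at random. If $|I|<t$, then $R(x_I,z_{V\setminus I})=0$ with probability at least $1-\delta$. So for a $t$-set $S$, with probability at least $1-2^t\delta$,
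$$\Delta_SR(x;z)=R(x_S,z_{V\setminus S}).$$
The left side does not depend on $z_{V\setminus S}$, and it is zero if $S\notin\mathcal S$. Fixing a suitable $z_S$, we see that $R$ takes a single value on a fraction at least $1-2^t\delta>1/2$ of the points on $(S,x_S)$. Call this value $R_S(x_S)$. It is zero for $S\notin\mathcal S$. Since it is a majority value, its support is $2\delta$-sparse.

By a union bound, some $z$ has $R(x_I,z_{V\setminus I})=0$ for all $|I|<t$ and $R(x_S,z_{V\setminus S})=R_S(x_S)$ for all $|S|=t$. Differences of order above $t$ vanish identically. Möbius inversion with this $z$ gives $R(x)=\sum_SR_S(x_S)$. ∎

The last lemma is a Peierls-type estimate, which shows that sparse defects do not affect a sum. Let $\omega$ be a family of independent random variables indexed by the $t$-sites. For each $t$-site $y$ and point $x$ on it, let $h_{y,x}\in\{0,1\}$ be a function of $\omega$ at the *other* $t$-sites of $x$. Let $\varphi_y$ be the average of $h_{y,x}$ over the points on $y$.

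**Lemma 4.5 (Defects)** *For all $b,\lambda>0$ and $K\ge1$ there is $\delta>0$ such that, whenever $\mathbb E\varphi_y\ge2b$ for all sites $y$ in a set $Y$,*
$$\mathbb E\sum_{D\subseteq Y\ \delta\text{-sparse}}K^{|D|}\exp\big(-\lambda n\,\#\{y\in D:\varphi_y\ge b\}\big)\ \lesssim\ 1 .$$
*All constants depend only on $k,b,\lambda,K$.*

*Proof.* Call $y\in Y$ *bad* if $\varphi_y<b$. Fix a set $J\subseteq Y$ of $j\ge1$ sites, no two on a line, and consider $\sum_{y\in J}\varphi_y$.

Change $\omega$ at one site $y'$, of type $S'$. This affects $\varphi_y$, for $y$ of type $S$, only if $S\neq S'$ and the two sites agree on $S\cap S'$. The effect is then at most $n^{-|S'\setminus S|}$. Let $c_{y'}$ be the sum of these bounds over $y\in J$.

At most $n^{|S\setminus S'|-1}$ sites of $J$ of type $S$ agree with $y'$, and $|S\setminus S'|=|S'\setminus S|$. So $c_{y'}\le2^k/n$. Also $\sum_{y'}c_{y'}\le2^kj$. By McDiarmid's inequality, all sites of $J$ are bad with probability at most $\exp(-2\gamma jn)$, where $\gamma=b^2/4^k$.

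Given $\omega$, take a maximal set of bad sites with no two on a line, and let $j$ be its size. All bad sites lie in the $tj$ lines through its members. So the sum of $K^{|D|}$ over $\delta$-sparse sets of bad sites is at most
$$\Big(\sum_{i\le\delta n}\tbinom niK^i\Big)^{tj}\le(3K/\delta)^{\delta ntj}\le\exp(\gamma jn)$$
for small $\delta$. Each site that is not bad contributes a factor at most $1+K\exp(-\lambda n)$. The expectation is therefore at most
$$\big(1+K\exp(-\lambda n)\big)^{2^kn^t}\sum_{j\ge0}\big(2^kn^t\exp(-\gamma n)\big)^j\approx1.\qquad∎$$

### 4.4 The Rules

Our first rule replaces the feature by a tiling problem. In both proofs below, $\theta$ is a small constant depending on $k$, and $\delta$ is a small constant chosen after all the parameters of Lemma 4.5.

**Rule A1 (Tiling Rule)** $\quad Z(\alpha)\lesssim q^{n^r}\,W_q(H_0)$.

*Proof.* **Removing the larger atoms.** Let $U$ be the set of points at which $T_e=1$ for all $e\in E_r$, and let $u=|U|/n^k$. Greedily choose at least $|U|/(2^kn^{k-r-1})$ points of $U$, no two on a common $(r+1)$-site. Given $U$, these points are true groundings independently, each with probability at least $p_*=\prod_{e\in E}p_e$. Hence
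$$Z(\alpha)\le Z^*:=\mathbb E_P\exp(-\lambda n^{r+1}u),\qquad\lambda=2^{-k}p_*(1-\alpha).$$
If $r=0$, then $Z^*=q+(1-q)\exp(-\lambda n)\approx q$ and we are done.

So let $r\ge1$, and use the lemmas with $t=r$. Let $\mu$ be the local model on $(T_e)_{e\in E_r}$ with partition function $Z^*$. Making one member of $H_0$ false everywhere shows that $Z^*\ge q^{n^r}$.

**Rigidity.** A planted law is given by a tiling $B$ of $[L]^V$ by $H_0$. It sets $T=0$ where $B=1$ and draws all other bits from the prior.

Let $\nu$ be $\mu$ conditioned on a symmetric event $\mathcal E$ of probability $\exp(-o(n^r))$. Then
$$\mathrm{KL}(\nu\|P)+\lambda n^{r+1}\mathbb E_\nu u=-\log\big(Z^*\mu(\mathcal E)\big)\le n^r\big(\log(1/q)+o(1)\big).$$
In particular $\mathbb E_\nu u\to0$. Apply Lemma 4.2, and put $\rho_e(x_e)=\nu(T_e(x_e)=1\mid\mathcal F_m)$. For each $x\in Q$ we obtain
$$\mathbb E\prod_{e\in E_r}\rho_e(x_e)\to0,\qquad \mathbb E\sum_{e\in E_r}\mathrm{KL}\big(\rho_e(x_e)\,\|\,p_e\big)\le\frac{\mathrm{KL}(\nu\|P)}{(n-m)^r}\le\log(1/q)+o(1).$$
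The second estimate uses the chain rule and the superadditivity of relative entropy with respect to a product measure.

Take any subsequential limit in distribution of the finitely many $\rho$'s on $Q$. At each point some $\rho_e$ is zero almost surely, and that term alone contributes $\log(1/q_e)\ge\log(1/q)$. So almost surely this $e$ belongs to $H_0$, and $\rho_{e'}=p_{e'}$ for all other $e'$. The zeros of $\rho$ thus form a tiling of $Q$. The limiting law of $T$ on $Q$ is a mixture of planted laws, so $\mu$ is $r$-rigid.

**Repair.** For $e\in H_0$, let $g_e(x_e)$ be the average of $\prod_{e'\in E_r\setminus\{e\}}T_{e'}(x_{e'})/p_{e'}$ over the points on $(e,x_e)$. Under a planted law each term has mean $B_e(x_e)$. Two terms are independent if their points differ in every coordinate outside $e$. So $\mathbb E(g_e-B_e)^2=O(1/L)$.

Since all quantities are bounded, Lemma 4.3 applies to
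$$\Phi=\Big(1-\sum_{e\in H_0}g_e\Big)^2+\sum_{e\in H_0}(g_e^2-g_e)^2+\sum_{e\in H_0}T_eg_e .$$
We may therefore restrict $Z^*$ to those $T$ for which $\{\Phi\ge\theta\}$ is $\delta$-sparse.

For such a $T$, let $B_e$ be the indicator of $g_e\ge1/2$. At points with $\Phi<\theta$ we have $\sum_eB_e=1$ and $T_eB_e=0$. Apply Lemma 4.4 to $R=1-\sum_eB_e$, and put $\tau_e=B_e+R_e$. Then $\sum_e\tau_e=1$ everywhere, and $\tau=B$ outside a $2\delta$-sparse set.

By (∗), on at least half the points of any site, all the other entries of $\tau$ are nonnegative. This has two consequences.

1. Every entry is at most $1$, so $\tau$ is a signed tiling.
2. Call a site *forbidden* if $\tau=1$ there. At least half the points on a forbidden site lie on no other forbidden site.

Let $D$ be the set of forbidden sites with $T=1$. It is $3\delta$-sparse, since each of its sites has $\tau\ne B$ or $TB=1$.

**Summation.** Fix a $\tau$ that arises in this way. Let $Y$ be its set of forbidden sites, and let $\omega$ be the bits at the remaining sites, drawn from the prior. Put $h_{y,x}=1$ if all other sites of $x$ with type in $E_r$ are not forbidden and have $T=1$. Then $\mathbb E\varphi_y\ge p_*/2=:2b$ for $y\in Y$.

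A point with $y\in D$ and $h_{y,x}=1$ belongs to $U$ and determines $y$. So
$$n^{r+1}u\ge n\sum_{y\in D}\varphi_y\ge bn\,\#\{y\in D:\varphi_y\ge b\}.$$
The bits on $Y$ have prior probability at most $q^{|Y|}q^{-|D|}$. By Lemma 4.5, the contribution of $\tau$ to $Z^*$ is $\lesssim q^{|Y|}$, uniformly in $\tau$. By (2), $q^{|Y|}\le q^{n^r+\mathrm{neg}(\tau)}$. Summing over $\tau$ proves the rule. ∎

Our second rule lowers the arity of a tiling problem.

**Rule A2 (Intersection Rule)** *Let $H$ be a family of at least two sets of equal size, with derived family $H'$ and parameters $t,d$. For each fixed $0<\kappa<1$,*
$$W_\kappa(H)\lesssim d^{\,n^t}\,W_{1/2}(H').$$

*Proof.* If $t=0$, the members of $H$ are disjoint, so every $\tau_e$ is constant. There are $d$ tilings and boundedly many other signed tilings, each of weight at most $\kappa^n$. The rule follows.

Let $t\ge1$, and let $\mu$ be the local model on signed tilings with partition function $W_\kappa(H)$.

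**Rigidity.** A planted law is given by a tiling $A$ of $[L]^V$ by $H'$. Each site $(S,x_S)$ with $A=1$ independently and uniformly picks one of the $d$ members $e\supset S$ of $H$. Let $s_{e,S}(x_S)$ indicate that the site has $A=1$ and picks $e$. Put $\tau_e=\sum_{S\subset e}s_{e,S}$. The same construction on $[n]^V$, with one fixed $A$, shows that $W_\kappa(H)\ge d^{n^t}$.

View $\tau(x)$ as a vector in $\mathbb Z^H$. The vector $\Delta_S\tau$ is supported on the members containing $S$. For $S\ne\emptyset$ its coordinates sum to zero. If $|S|>t$, at most one member contains $S$, so $\Delta_S\tau=0$. Putting $\sigma_S(x_S)=\Delta_S\tau(x;(n,\dots,n))$, we obtain
$$\tau(x)=\sum_{|S|\le t}\sigma_S(x_S).\tag{4}$$
The entry $\sigma_S(x_S)$ vanishes if a coordinate of $x_S$ equals $n$. So $\tau$ is equivalent to a bounded array $\sigma$ over the domain $[n-1]$, with $O(n^t)$ entries.

Let $\nu$ be $\mu$ conditioned on a symmetric event $\mathcal E$ of probability $\exp(-o(n^t))$. Then
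$$\mathrm{Ent}(\nu)-\log(1/\kappa)\,\mathbb E_\nu\mathrm{neg}(\tau)=\log\big(W_\kappa(H)\mu(\mathcal E)\big)\ge n^t(\log d-o(1)).$$
Since $\mathrm{Ent}(\nu)=O(n^t)$, we get $\mathbb E_\nu\mathrm{neg}(\tau)=O(n^t)$. The members of $H$ have size above $t$. By symmetry, $\tau(x)$ is therefore a standard basis vector with probability $1-O(1/n)$ at each point.

Apply Lemma 4.2 to $\sigma$. For $x\in Q$ and $|S|=t$, let $\pi_S$ be the law of $\sigma_S(x_S)$ given $\mathcal F_m$. As $\mathcal F_m$ has $o(n^t)$ entries, subadditivity of entropy gives
$$\mathbb E\sum_{|S|=t}\mathrm{Ent}(\pi_S)\ge\log d-o(1).\tag{5}$$

Take any subsequential limit in distribution of these conditional laws and the lower-order terms of (4), jointly over $Q$. Given the limiting data, $\tau(x)$ is a constant plus independent vectors with laws $\pi_S$, and it is almost surely a basis vector.

At most one $\pi_S$ is not a point mass. Otherwise there would be basis vectors $v,\ v+a,\ v+a',\ v+a+a'$ with $a,a'\ne0$. But $(v+a)+(v+a')=v+(v+a+a')$, and a sum of two basis vectors determines its summands.

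If $\pi_S$ is not a point mass, the possible values of $\tau(x)$ differ only on members containing $S$. So they are basis vectors indexed by such members, and there are at most $d$ of them. By (5), equality holds almost surely. That is, exactly one $t$-site of $x$ is random, its type $S$ lies in $H'$, and $\tau(x)$ is uniform on the $d$ basis vectors with $e\supset S$.

The random sites thus tile $Q$. All points on one random site have the same $\tau(x)$, because only one translation carries the support of $\pi_S$ onto those $d$ vectors. The limiting law is a mixture of planted laws, so $\mu$ is $t$-rigid.

**Repair.** For $S\in H'$ and $e\supset S$ in $H$, let $\xi_{e,S}(x_S)$ be the average of $\Delta_S\tau_e(x;z)$ over $z$. Put
$$g_{e,S}=\xi_{e,S}+\frac1{d-1}\sum_{e'\supset S}\xi_{e',S}^2 .$$
Under a planted law, applying $\Delta_S$ to the tiling identity gives $\Delta_SA_S=0$. Hence $\Delta_S\tau_e=\Delta_S(s_{e,S}-A_S/d)$. The entries of $s_{e,S}-A_S/d$ are independent and centred, so the terms with $I\subsetneq S$ average to $O(L^{-1/2})$ in $L^2$ norm. Thus $\xi_{e,S}$ approximates $s_{e,S}-A_S/d$.

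Since $\sum_{e\supset S}(s_{e,S}-A_S/d)^2=A_S(d-1)/d$, we get $\mathbb E(g_{e,S}-s_{e,S})^2=O(1/L)$. So Lemma 4.3 applies to
$$\Phi=\sum_{e,S}(g_{e,S}^2-g_{e,S})^2+\sum_{e\in H}\Big(\tau_e-\sum_{S\in H',\,S\subset e}g_{e,S}\Big)^2 .$$
We may restrict $W_\kappa(H)$ to those $\tau$ for which $\{\Phi\ge\theta\}$ is $\delta$-sparse.

For such a $\tau$, let $B_{e,S}$ be the indicator of $g_{e,S}\ge1/2$, and put $B_{e,S}=0$ for $S\notin H'$. The function $\tau_e-\sum_SB_{e,S}$ has $\delta$-sparse support. By (4), it is a sum of functions of the $t$-subsets of $e$. Lemma 4.4 gives integer functions $s_{e,S}$, bounded in terms of $k$, such that
$$\tau_e=\sum_{S\subset e,\ |S|=t}s_{e,S}.$$
Moreover $s=B$ outside a $2^{k+1}\delta$-sparse set $X$ of sites.

Put $A_S=\sum_{e\supset S}s_{e,S}$, so that $\sum_SA_S=1$. Outside $X$ we have $A\ge0$, and so (∗) gives $A\le1$ everywhere.

If $S\notin H'$, then $A_S$ vanishes outside $X$. Given $x_S$, choose $z$ so that all terms of $\Delta_SA_S(x;z)$ with $I\subsetneq S$ avoid $X$. Since $\Delta_SA_S=0$, this shows $A_S(x_S)=0$. Hence $A$ is a signed tiling by $H'$.

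Let $D\subseteq X$ be the set of sites at which some $s_{e,S}$ is negative. It contains all sites with $A<0$. Outside $D$, the vector $(s_{e,S})_e$ is zero where $A=0$ and a basis vector where $A=1$.

**Summation.** Encode $\tau$ by $A$, by $D$, by the values of $s$ on $D$, and by a pick $\omega_y$ at each site $y$ with $A=1$. Outside $D$ the pick records the basis vector, and on $D$ it is arbitrary. By (2), the number of possible $\omega$ is at most
$$d^{\,n^t+2^k\mathrm{neg}(A)}\le d^{\,n^t}\,2^{-\mathrm{neg}(A)}\,\big(2d^{2^k}\big)^{|D|}.$$

Fix $A$ and let $\omega$ be uniform. For $y$ of type $S$, put $h_{y,x}=1$ if no other $t$-site of $x$ picks a member containing $S$. A site of type $S'\ne S$ has at most one such option, because $|S\cup S'|>t$. As $d\ge2$, we get $\mathbb E\varphi_y\ge2^{-2^k}=:2b$ for every $t$-site $y$.

Suppose $y\in D$ has $s_{e,S}<0$ and $\varphi_y\ge b$. By (∗), at least a fraction $b/2$ of the points on $y$ have $h_{y,x}=1$ and lie on no other site of $D$. At these points $\tau_e=s_{e,S}<0$. Since $|e|>t$, at least $bn/2$ negative entries extend $y$. Each entry extends at most $2^k$ sites, so
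$$\mathrm{neg}(\tau)\ge2^{-k-1}bn\,\#\{y\in D:\varphi_y\ge b\}.$$
Therefore, for constants $K$ and $\lambda$ that do not depend on $\delta$,
$$W_\kappa(H)\lesssim d^{\,n^t}\sum_A2^{-\mathrm{neg}(A)}\ \mathbb E_\omega\sum_{D}K^{|D|}\exp\big(-\lambda n\,\#\{y\in D:\varphi_y\ge b\}\big),$$
where $D$ ranges over $2^{k+1}\delta$-sparse sets. Lemma 4.5 completes the proof. ∎

### 4.5 The Cascade

The rules give upper bounds. The matching lower bound comes from the following process, which we call the **cascade**.

1. At level $\ell$, select every site whose type is the unique member of $H_\ell$.
2. For $i=\ell,\dots,1$, each site $(S,x_S)$ selected at level $i$ independently and uniformly picks one of the $d_i$ members $e\supset S$ of $H_{i-1}$. All its extensions of type $e$ are selected at level $i-1$.
3. Set $T=0$ on the sites selected at level $0$. Draw all other bits from the prior.

The sites selected at level $i$ tile the box, so there are $n^{r_i}$ of them. Each sequence of picks thus has probability $1/G(n)$. The output always has $N=0$.

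**Proposition 4.6** *There is a set $\mathcal G$ of arrays $T$ with $N=0$ such that $P(\mathcal G)\approx q^{n^r}G(n)$, and the output of the cascade is within $O(2^{-cn})$ of $P(\cdot\mid\mathcal G)$.*

*Proof.* Call a site with type in $H_0$ *dead* if $T=0$ there. For $i\ge1$, call a site of type $S\in H_i$ *dead via $e$*, where $S\subset e\in H_{i-1}$, if all its extensions of type $e$ are dead. Call it dead if it is dead via some $e$. Each selected site is dead via its pick. We show by induction on $i\ge1$ that, overwhelmingly, there are no other such pairs.

Fix $y=(S,x_S)$ and $e$. Condition on the selection at level $i$ and on the pick of $y$, if it has one. Suppose $y$ does not pick $e$. Consider its $n$ extensions $(x_S,a,\dots,a)$ of type $e$, for $a\in[n]$.

Each of them extends at most one selected site of level $i$, so it is itself selected with probability at most $1/2$. These events are independent, because two such extensions share no site of level $i$ other than $y$. So it is overwhelming that at least $n/4$ of them are unselected.

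If $i=1$, each unselected extension independently has $T=1$ with probability $1-q$. If $i>1$, it is overwhelming by induction that no unselected site of level $i-1$ is dead. Either way, $y$ is overwhelmingly not dead via $e$. A union bound completes the induction.

Let $\mathcal G$ be the set of outputs that occur on this overwhelming event. On the event, $T$ determines all the picks. So the cascade produces a given $T\in\mathcal G$ together with the event with probability exactly $P(T)/(q^{n^r}G(n))$. Both claims follow. ∎

We can now state the main result.

**Theorem 4.7** *Let $f$ be a self-join-free conjunctive feature whose variables range over $[n]$, with fixed priors in $(0,1)$. Then $f$ has an asymptotic closed form at every fixed $\alpha\ge0$. If $0\le\alpha<1$ and the atoms of $f$ do not all have the same variable set, there is $c>0$ such that:*

- *The normalized partition function is*
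$$Z(\alpha)=\big(1+O(2^{-cn})\big)\;q^{\,n^r}\prod_{i=1}^{\ell}d_i^{\,n^{r_i}} .$$
- *The law of $T$ under $\mu_\alpha$ is within $O(2^{-cn})$ of the output of the cascade.*

*Proof.* Section 4.1 covers $\alpha\ge1$ and $E=\{V\}$. Otherwise, apply **Rule A1** once and **Rule A2** $\ell$ times to get $Z(\alpha)\lesssim q^{n^r}G(n)$. Proposition 4.6 gives $Z(\alpha)\ge P(\mathcal G)\approx q^{n^r}G(n)$. Each power takes $O(\log n)$ multiplications by repeated squaring.

Finally, $\mu_\alpha(\mathcal G)=P(\mathcal G)/Z(\alpha)\approx1$ and $\mu_\alpha(\cdot\mid\mathcal G)=P(\cdot\mid\mathcal G)$. Proposition 4.6 now gives the second claim. ∎

### 4.6 Examples

Take all priors to be $1/2$. Suppose the atoms are the edges of a simple graph with maximum degree $d\ge2$, attained at $m$ vertices. Then $H_1$ consists of those vertices, and
$$Z(\alpha)\approx m\,d^{\,n}\,2^{-n^2}.$$
In a typical world there is a variable of maximum degree, each of whose values has an empty row in one of the incident relations. For a cycle of length $m$, the generating function is $\approx m\,2^{(m-1)n^2+n}$.

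For the tetrahedron, each pair of variables lies in two faces, each variable lies in three pairs, and there are four variables. So $G(n)=2^{n^2}\cdot3^n\cdot4$. In the Fano plane two lines share only one point. Arity two is therefore skipped, and $G(n)=3^n\cdot7$.

The path $R(W,X)\wedge S(X,Y)\wedge T(Y,Z)$ shows why signed tilings appear. Let $i$ count the values of $X$ with no $R$-tuple, and let $j$ count the values of $Y$ with no $T$-tuple. Direct counting gives
$$Z(0)=2^{-n^2}\sum_{i,j}\binom ni\binom nj(1-2^{-n})^{2n-i-j}\,2^{-ij}.$$
The term $(i,j)$ corresponds to signed tilings with $ij$ negative entries on $S$. The true tilings are those with $ij=0$, and they contribute the predicted factor $2\cdot2^n$.

The error cannot be smaller than exponential in general. For $R(X)\wedge T(Y)$ we have $Z(0)=2\cdot2^{-n}(1-2^{-n-1})$.

## 5 Consequences for Inference

In this section $0\le\alpha<1$ and $E\neq\{V\}$, as in the second part of Theorem 4.7.

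**Sampling.** The cascade, followed by drawing the tuples given $T$, samples a world within distance $O(2^{-cn})$ of the MLN. It makes a number of random choices linear in the number of tuples, and it never enumerates the groundings of the feature.

**Marginals.** Start at the member of $H_\ell$ and move repeatedly to a uniformly chosen superset in the preceding family. Let $w_e$ be the probability of ending at $e$, with $w_e=0$ for $e\notin H_0$. The types of the selected sites of any one point follow this walk. Hence
$$\mu_\alpha\big(T_e(x_e)=1\big)=p_e(1-w_e)+O(2^{-cn}).$$
With uniform priors, each tuple of the triangle has limiting probability $1/3$. For the path, the limits for $R,S,T$ are $3/8,\ 1/4,\ 3/8$.

**Soft and hard constraints.** Since $Z(\alpha)\approx Z(0)$, any fixed negative weight makes it overwhelming that *no* grounding is true. Two fixed negative weights give distributions at distance $O(2^{-cn})$, so polynomially many sampled worlds cannot tell them apart. This extends the insensitivity to weights seen in [6, 7] from particular marginals to the whole distribution. By contrast, Koponen [8] shows that a soft degree bound, which repeats a predicate, is violated with probability tending to one.

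## 6 Conclusion and Future Work

For one self-join-free conjunctive feature with fixed parameters and a common domain size, all the difficulty of exact lifted inference lies in an exponentially small correction. The main term is a closed form that can be read from the variable sets of the atoms, the priors and the weight.

Several questions remain. Our constant $c$ comes from a compactness argument, so the theorem does not say how large $n$ must be in practice. Explicit bounds, and further terms of the expansion, would be useful. It would also be interesting to know which programs with several features have asymptotic closed forms. Hard constraints with shared predicates can describe the hypergraphs that avoid a given clique, and then even the leading term of $\log Z$ encodes a Turán density [11]. A natural intermediate class consists of programs in which each predicate always occurs with the same variables.
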